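\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf A Short Proof of Posterior Concentration\\ for Sparse Precision Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the posterior concentration theorem of Chandra, M\"uller and Sarkar for low-rank plus diagonal precision matrices under a Dirichlet--Laplace prior. All covariance matrices in the model are uniformly bounded, so a posterior draw can be compared with the truth directly through the sample covariance matrix. The original statement needs one correction: we show that it is false if the dimension $d$ may grow arbitrarily slowly with the sample size $n$. With one term added to the rate, we prove it under a subset of the original assumptions. The original rate absorbs this term whenever $\log d\gtrsim\sqrt{\log n}$, which includes polynomial and exponential growth. Whenever the original rate tends to zero and $d$ grows at least polynomially, the proof also improves that rate.
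\end{abstract}

\noindent\textbf{Key Words:} Factor models, Le Cam's inequality, Posterior concentration, Precision matrix estimation, Shrinkage priors

\section{Introduction}

For a Gaussian vector $y\sim\mathrm N_d(0,\Sigma)$, the zeros of the precision matrix $\Omega=\Sigma^{-1}$ determine the conditional independence graph. \citet{cms}, henceforth CMS, analyze the model $\Omega=\Lambda\Lambda\T+\delta^2I_d$ with a Dirichlet--Laplace (DL) prior on the $d\times q$ matrix $\Lambda$. Suppose that the true loading matrix has $q_0\le q$ columns, each $s$-sparse. Their Theorem~1 asserts that the posterior concentrates in operator norm at the rate
\begin{equation}\label{eq:eps}
\epsilon_n=(sq_0)^4\log(dq)\sqrt{sq_0\log(dq)/n}.
\end{equation}
In this article we give a short proof of that theorem, with a correction that is needed for very slowly growing dimensions. All references to CMS are to the arXiv text.

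\medskip\noindent\textbf{Existing Proofs of Posterior Concentration:}
CMS follow the analysis of covariance factor models by \citet{pati}. They apply a general theorem of \citet{gv}, build randomized tests against annuli from a latent factor representation, and treat the remaining posterior mass in a separate theorem. Their prior estimates use the Bessel form of the DL density, volumes of Euclidean balls, and lemmas from \citet{pati} and \citet{dl}. We know of no other proof for this model. For covariance factor models with other priors, optimal or nearly optimal rates are due to \citet{gz}, \citet{xie} and \citet{ohn}.

\medskip\noindent\textbf{Our Proposed Argument:}
Every matrix in the model satisfies $\Sigma\preceq\delta^{-2}I_d$, however large $\Lambda$ is. Hence, if the parameter is drawn from the prior and the data from the model, the small principal submatrices of the sample covariance $S$ are close to those of $\Sigma$ with overwhelming probability. A change of measure carries this statement over to a posterior draw based on the actual data. The same submatrices of $S$ are close to those of the true covariance, so the triangle inequality and some linear algebra finish the proof.

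The change of measure is due to \citet{lecam}; see also \citet[Chapter 6]{gv} and \citet{kleijn}. Deriving posterior rates from the concentration of an estimator is the approach of \citet{gn}. Counting loadings above a threshold and restricting to the corresponding coordinates are familiar from \citet{pati}, \citet{gz} and \citet{xie}. Our counterexample uses a ratio of prior masses, as in \citet{castillo}, and a Fano-type inequality, as in \citet{gms}.

\medskip\noindent\textbf{Our Key Contributions:}
We provide (a) a proof whose only input beyond elementary probability is the standard bound on the singular values of a Gaussian matrix, (b) a sharper rate from the same argument, and (c) an example showing that \eqref{eq:eps} cannot hold without a condition on the growth of the dimensions.

\medskip\noindent\textbf{Outline of the Article:}
Section~\ref{sec:model} gives the model and the results, and Section~\ref{sec:disc} discusses them. The whole proof of the concentration theorem is in Section~\ref{sec:proofs} of the supplementary materials below. The counterexample, which that proof does not use, is in Section~\ref{sec:lower}.

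\section{Gaussian Precision Factor Models}\label{sec:model}

Let $\theta=(\Lambda,\delta^2)$ with $\Lambda\in\mathbb R^{d\times q}$, and put $\Omega=\Lambda\Lambda\T+\delta^2I_d$ and $\Sigma=\Omega^{-1}$. We write $P_\theta$ for the law of $n$ independent $\mathrm N_d(0,\Sigma)$ vectors $y=(y_1,\dots,y_n)$.

\subsection{Prior Specification}

The prior $\Pi$ is the one in Theorem~1 of CMS. Let
\[
N=dq\ge2,\qquad a=1/N,\qquad b=(\log N)^{3/2}>1/2 .
\]
The entries $\lambda_1,\dots,\lambda_N$ of $\Lambda$ have the $\mathrm{DL}(a,b)$ law. That is,
\[
\lambda_j=\tau\phi_j\xi_j,\qquad \tau\sim\mathrm{Ga}(Na,b),\qquad \phi\sim\mathrm{Dir}(a,\dots,a),
\]
where $\tau,\phi,\xi_1,\dots,\xi_N$ are independent and each $\xi_j$ has the Laplace density $e^{-|x|}/2$, which CMS write as a normal scale mixture. Since $Na=1$, the variable $\tau$ is exponential with rate $b$. By the gamma--Dirichlet relation, the products $\tau\phi_j$ are independent $\mathrm{Ga}(a,b)$ variables. Thus the $\lambda_j$ are independent, with common density
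\begin{equation}\label{eq:f}
f(x)=\frac1{\Gamma(a)}\int_0^\infty\frac{(bv)^a}{2v^2}\,e^{-|x|/v-bv}\,\mathrm dv .
\end{equation}
Independently, $\delta^2$ has a fixed gamma law truncated to a fixed interval $[\delta_{\min}^2,\delta_{\max}^2]\subset(0,\infty)$.

\subsection{Posterior Concentration}

\noindent\textbf{Preliminaries and Notation:}
We write $\|A\|_2$ for the operator norm, $\|A\|_F$ for the Frobenius norm and $\|A\|_1$ for the sum of the absolute entries. The integers $d,q,q_0,s$ and the true parameter depend on $n$, and we suppress this index. Set
\[
k=sq_0,\qquad L=\log N,\qquad \ell=\log(nN),
\]
and
\[
\epsilon_n=k^4L\sqrt{kL/n},\qquad r_n=\sqrt{kL\ell/n}.
\]
Here $\epsilon_n$ is the rate \eqref{eq:eps}.

\medskip\noindent\textbf{Assumptions on the Data Generating Process:}
The true precision matrix is $\Omega_0=\Sigma_0^{-1}=\Lambda_0\Lambda_0\T+\delta_0^2I_d$, with $\Lambda_0\in\mathbb R^{d\times q_0}$. The true law of $y$ is $P_0$, with expectation $\E_0$.
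\begin{itemize}
\item[(A1)] $1\le s\le d$, $1\le q_0\le q$ and $kL=o(n)$.
\item[(A2)] Each column of $\Lambda_0$ has at most $s$ nonzero entries, and $\|\Lambda_0\|_2=O(1)$.
\item[(A3)] $\delta_0^2\in[\delta_{\min}^2,\delta_{\max}^2]$.
\end{itemize}
CMS also assume that $s$ and $q_0$ are increasing, that $s^2=O(\log d)$, $q_0=O\{s\log(dq_0)\}$ and $q=o(n)$, and that the least singular value of $\Lambda_0$ stays away from zero. (Increasing must mean nondecreasing, since $k=o(n)$.) Theorem~\ref{thm:main} needs none of these conditions.

\begin{theorem}\label{thm:main}
Under \textup{(A1)--(A3)} there is a constant $M$ such that
\[
\E_0\,\Pi\{\|\Omega-\Omega_0\|_2>M(\epsilon_n+r_n)\mid y\}=O(n^{-1/2}).
\]
If $r_n\to0$, the term $\epsilon_n$ can be omitted. If
\begin{equation}\label{eq:growth}
\log n=O(k^8L^2),
\end{equation}
the term $r_n$ can be omitted instead, so that for every $M_n\to\infty$,
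\begin{equation}\label{eq:cms}
\E_0\,\Pi(\|\Omega-\Omega_0\|_2>M_n\epsilon_n\mid y)\to0 .
\end{equation}
\end{theorem}

Statement \eqref{eq:cms} is the conclusion of CMS. Condition \eqref{eq:growth} holds as soon as $\log d\gtrsim\sqrt{\log n}$, and so covers both the polynomial and the exponential regimes that they discuss. They list no such condition, but the next result shows that one is needed.

\begin{theorem}\label{thm:lower}
Fix $q_0\ge2$, $q=q_0+1$, $s=4q_0+30$ and $d\ge s+q_0$. For every positive sequence $\rho_n=o(\sqrt{(\log n)/n})$, there are true parameters satisfying all the assumptions of CMS such that
\[
\E_0\,\Pi(\|\Omega-\Omega_0\|_2\le\rho_n\mid y)\to0 .
\]
Consequently, under those assumptions alone, the left side of \eqref{eq:cms} can tend to $1$ for some $M_n\to\infty$. This can also happen with $s,q_0,q,d$ all tending to infinity.
\end{theorem}

\begin{remark}
If $d\ge n^c$ for some $c>0$, then $r_n\asymp\epsilon_n/(k^4\sqrt L)$. In that regime Theorem~\ref{thm:main} improves the rate of CMS by the factor $k^4\sqrt L$ whenever their rate tends to zero. For the fixed dimensions of Theorem~\ref{thm:lower}, the rate $r_n\asymp\sqrt{(\log n)/n}$ is sharp.
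\end{remark}

\begin{remark}
The term $\log n$ is lost in Lemma~3 of the supplement of CMS. That lemma bounds the prior mass of a set defined by the Kullback--Leibler divergence of one observation. The general theorem to which it is applied requires the divergence of all $n$ observations.
\end{remark}

\section{Discussion}\label{sec:disc}

Two features keep the proof short. The uniform bound on $\Sigma$ makes one deviation inequality valid over the whole parameter space, so no division into annuli is needed. The choice $a=1/N$ makes the global scale $\tau$ exponential, so one elementary small-ball bound controls both the null loadings and the number of non-negligible loadings. When \eqref{eq:growth} fails, Theorem~\ref{thm:main} still gives the rate $\epsilon_n+r_n$. We have not determined exactly for which of these slowly growing sequences $\epsilon_n$ alone remains valid.

\clearpage
\setcounter{section}{0}
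\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proof of Posterior Concentration}\label{sec:proofs}

\noindent\textbf{Notations:}
Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$. We pad $\Lambda_0$ with zero columns to size $d\times q$. Let $S=n^{-1}\sum_iy_iy_i\T$. For a symmetric matrix $A$, let $\|A\|_{(m)}=\max_{|J|\le m}\|A_{JJ}\|_2$, the maximum being over principal submatrices. Let $\PP$ be the joint law of $\theta\sim\Pi$ and $y\mid\theta\sim P_\theta$. For an event $F$ concerning $(\theta,y)$, write $\Pi(F\mid y)$ for the posterior probability of $\{\theta:(\theta,y)\in F\}$.

Since $\Omega\succeq\delta^2I_d$ and $\Omega\succeq\Lambda\Lambda\T$, every parameter satisfies
\begin{equation}\label{eq:bounded}
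\|\Sigma\|_2\le\delta_{\min}^{-2},\qquad \|\Sigma^{1/2}\Lambda\|_2\le1 .
\end{equation}
We start with two standard facts.

\begin{lemma}[Le Cam's change of measure]\label{lem:lecam}
Let $\Pi(U)>0$ and $Q=\Pi(U)^{-1}\int_UP_\theta\,\mathrm d\Pi(\theta)$. Then, for every event $F$,
\[
\E_Q\,\Pi(F\mid y)\le\frac{\PP(F)}{\Pi(U)},
\qquad\text{and}\qquad
\KL(P_0\,\|\,Q)\le Cn\sup_U\|\Omega-\Omega_0\|_F^2 .
\]
\end{lemma}

\begin{proof}
The measure $\Pi(U)Q$ is at most the marginal law of $y$ under $\PP$, and $\Pi(F\mid y)$ integrates to $\PP(F)$ against that marginal. For the second claim, convexity gives $\KL(P_0\,\|\,Q)\le\sup_U\KL(P_0\,\|\,P_\theta)$. Now use \eqref{eq:bounded} and
\[
\KL(P_0\,\|\,P_\theta)+\KL(P_\theta\,\|\,P_0)=\frac n2\operatorname{tr}\{(\Omega-\Omega_0)\Sigma(\Omega-\Omega_0)\Sigma_0\}.\qedhere
\]
\end{proof}

\begin{lemma}[Sample covariance]\label{lem:cov}
Let $t>0$ and an integer $m\ge1$ satisfy $u:=t+m\log(ed)\le n$, and put $\sigma=11\delta_{\min}^{-2}\sqrt{u/n}$. Then $P_\theta(\|S-\Sigma\|_{(m)}>\sigma)\le2e^{-t}$ for every $\theta$.
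\end{lemma}

\begin{proof}
With probability at least $1-2e^{-u}$, all singular values of an $n\times j$ matrix $Z$ of independent standard normal variables lie within $\sqrt j+\sqrt{2u}$ of $\sqrt n$ \citep[Corollary 5.35]{versh}. For $j\le u\le n$ this gives $\|Z\T Z/n-I_j\|_2\le11\sqrt{u/n}$. If $|J|=j$, then $(S-\Sigma)_{JJ}$ has the law of $\Sigma_{JJ}^{1/2}(Z\T Z/n-I_j)\Sigma_{JJ}^{1/2}$. Apply \eqref{eq:bounded} and a union bound over the at most $d^m$ nonempty sets $J$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We use four elementary bounds on the prior, which are proved in Lemma~\ref{lem:prior} below.

\smallskip\noindent\textbf{Step 1. Changing the measure.}
Let $\eta=1/(nN)=e^{-\ell}$. Let $U$ be the set on which every coordinate of $\theta$ is within $\eta$ of its true value. The null entries of $\Lambda_0$ together contribute a factor of at least $\eta/16$ to $\Pi(U)$, by Lemma~\ref{lem:prior}(i), and $\delta^2$ contributes at least $c\eta$. There are at most $k$ other entries, and they are bounded by (A2). Each contributes at least $e^{-C\ell}$, because $\sqrt b\le\ell$ and Lemma~\ref{lem:prior}(iv) with $w=b^{-1/2}$ gives $f(x)\ge(8N)^{-1}e^{-(|x|+2)\sqrt b}$. Hence $\Pi(U)\ge e^{-C_0k\ell}$ for a constant $C_0>0$.

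On $U$ we have $\|\Lambda-\Lambda_0\|_F\le1/n$ and $\|\Omega-\Omega_0\|_F\le C/n$. By Lemma~\ref{lem:lecam} and Pinsker's inequality, $P_0$ and $Q$ are within $Cn^{-1/2}$ in total variation. So, for every event $F$,
\begin{equation}\label{eq:transfer}
\E_0\,\Pi(F\mid y)\le e^{C_0k\ell}\,\PP(F)+Cn^{-1/2}.
\end{equation}

\smallskip\noindent\textbf{Step 2. Comparing through $S$.}
Put $t=\lceil2(C_0+2)k\ell\rceil$. Let $m,u,\sigma$ be as in Lemma~\ref{lem:cov}, with a nonrandom $m$ to be chosen in Step~3. Let $F$ be the event that at least one of
\[
\#\{j:|\lambda_j|>\eta\}\le t,\qquad \|\Lambda\|_1\le t^2/b,\qquad \|S-\Sigma\|_{(m)}\le\sigma
\]
fails. Lemma~\ref{lem:prior}(ii), Lemma~\ref{lem:prior}(iii) and Lemma~\ref{lem:cov} give
\[
\PP(F)\le16\,e^{\ell}2^{-t}+(N+3)e^{-t}\le19\,e^{-C_0k\ell}/n .
\]
Lemma~\ref{lem:cov} also gives $P_0(\|S-\Sigma_0\|_{(m)}>\sigma)\le2/n$. By \eqref{eq:transfer} and the triangle inequality, outside a set of expected posterior probability $O(n^{-1/2})$,
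\begin{equation}\label{eq:good}
\#\{j:|\lambda_j|>\eta\}\le t,\qquad \|\Lambda\|_1\le t^2/b,\qquad \|\Sigma-\Sigma_0\|_{(m)}\le2\sigma .
\end{equation}

\smallskip\noindent\textbf{Step 3. Linear algebra.}
Assume \eqref{eq:good}, and let $c_0>0$ be a small constant.

\emph{Case $r_n\le c_0$.} Take $m=2t$. Then $u\le Cnr_n^2\le n$ and $\sigma\le Cr_n$. Let $J$ index the rows in which $\Lambda_0$ has a nonzero entry or $\Lambda$ has an entry of modulus above $\eta$, so that $|J|\le k+t\le m$. Obtain $\tilde\Lambda$ from $\Lambda$ by setting the other rows to zero. Put $R=\Lambda-\tilde\Lambda$ and $\tilde\Sigma=(\tilde\Lambda\tilde\Lambda\T+\delta^2I_d)^{-1}$. Since $\|R\|_2\le1/n$, \eqref{eq:bounded} gives
\[
\|\tilde\Sigma-\Sigma\|_2=\|\Sigma\Lambda R\T\tilde\Sigma+\Sigma R\tilde\Lambda\T\tilde\Sigma\|_2\le C/n .
\]
The matrix $\tilde\Sigma-\Sigma_0$ is block diagonal for the partition $(J,J^c)$, and its second block is a multiple of the identity. Its norms $\|\cdot\|_2$ and $\|\cdot\|_{(m)}$ therefore agree, and
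\[
\|\Sigma-\Sigma_0\|_2\le2\sigma+C/n\le Cr_n .
\]
The identity $\Omega-\Omega_0=\Omega(\Sigma_0-\Sigma)\Omega_0$ now yields $\|\Omega-\Omega_0\|_2\le Cr_n(1+\|\Omega-\Omega_0\|_2)$, with $C$ independent of $c_0$. For $c_0$ small enough, this gives $\|\Omega-\Omega_0\|_2\le2Cr_n$.

\emph{Case $r_n>c_0$.} Here $N>\sqrt n$, since otherwise $k\le N$ would give $r_n^2\le(\log n)^2/\sqrt n$. Thus $\ell\le3L$ and $t\le CkL$. Take $m=2$, so that $u\le CkL=o(n)$ by (A1). Every entry of $\Sigma-\Sigma_0$ then has modulus at most $2\sigma\le C\sqrt{kL/n}$. Let $v=\Lambda x$ for a unit vector $x$. Then $\|v\|_1\le\|\Lambda\|_1$, and $v\T\Sigma v\le1$ by \eqref{eq:bounded}. Since $b^2=L^3$,
\[
\frac{\|v\|_2^2}{\|\Omega_0\|_2}\le v\T\Sigma_0v\le1+2\sigma\|v\|_1^2\le1+2\sigma\frac{t^4}{L^3}\le1+C\epsilon_n .
\]
Hence $\|\Omega-\Omega_0\|_2\le\|\Lambda\|_2^2+C\le C(1+\epsilon_n)\le C(r_n/c_0+\epsilon_n)$.

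The two cases prove the first assertion. If $r_n\to0$, only the first case occurs for large $n$. Finally, $r_n^2/\epsilon_n^2=\ell/(k^8L^2)$, which is bounded under \eqref{eq:growth}.
\end{proof}

\begin{lemma}[Prior bounds]\label{lem:prior}
For $0<\eta\le1$ and $t,w>0$,
\begin{itemize}
\item[\textup{(i)}] $\Pi(\max_j|\lambda_j|\le\eta)\ge\eta/16$;
\item[\textup{(ii)}] $\Pi(\#\{j:|\lambda_j|>\eta\}>t)\le16\cdot2^{-t}/\eta$;
\item[\textup{(iii)}] $\Pi(\|\Lambda\|_1>t^2/b)\le(N+1)e^{-t}$;
\item[\textup{(iv)}] $f(x)\ge a(bw)^a(4w)^{-1}e^{-|x|/w-2bw}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\Pi(\tau\le\eta/2)=1-e^{-b\eta/2}\ge\eta/8$. Given $\tau$, the mean of $\|\Lambda\|_1$ is $\tau$. So, given $\tau\le\eta/2$, Markov's inequality yields $\|\Lambda\|_1\le\eta$ with probability at least $1/2$.

(ii) The count $K$ is binomial with parameters $N$ and $\gamma=\Pi(|\lambda_1|>\eta)$. By (i),
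$\E\,2^K=(1+\gamma)^N\le(1-\gamma)^{-N}\le16/\eta$. Apply Markov's inequality.

(iii) Use $\|\Lambda\|_1\le\tau\max_j|\xi_j|$ and $\Pi(\tau>t/b)=\Pi(|\xi_j|>t)=e^{-t}$.

(iv) Restrict the integral \eqref{eq:f} to $[w,2w]$ and use $1/\Gamma(a)=a/\Gamma(1+a)\ge a$.
\end{proof}

\section{Lower Bound for Slowly Growing Dimensions}\label{sec:lower}

We construct a truth that is well approximated by a loading matrix with one more column but fewer nonzero entries. The prior favors the approximation by a power of $n$, which the likelihood cannot overcome.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Constants may now depend on the fixed dimensions. Write $\rho=\rho_n$, $z=24q\sqrt\rho\to0$ and $p=2q_0+14$, so that $s=2p+2$. Let
\[
G=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad
g=\frac13\begin{pmatrix}1\\-1\end{pmatrix},\quad
H_0=\begin{pmatrix}G^{1/2}\\ zG^{1/2}\\ \vdots\\ zG^{1/2}\end{pmatrix},\quad
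H_1=\begin{pmatrix}G&g\\ zI_2&0\\ \vdots&\vdots\\ zI_2&0\end{pmatrix},
\]
where the lower blocks are repeated $p$ times. For $i=0,1$, let $\Lambda_i$ be the block diagonal matrix $\operatorname{diag}(H_i,I_{q_0-2})$, padded with zero rows to have $d$ rows. The truth is $\Lambda_0$, with any fixed $\delta_0$ satisfying (A3). Its columns are $s$-sparse, and its singular values lie in $[1/\sqrt3,\sqrt2]$ once $pz^2\le1$. So the assumptions of CMS hold.

\smallskip\noindent\textbf{The prior mass near $\Lambda_1$.}
Let $U$ be the set on which every coordinate of $\theta$ is within $z^2$ of that of $(\Lambda_1,\delta_0^2)$. Since $G^2+gg\T=G$, each $2\times2$ block of $H_1H_1\T-H_0H_0\T$ is either $0$ or $z^2(I_2-G)$. Hence $\|\Omega-\Omega_0\|_F\le Cz^2$ on $U$.

By Lemma~\ref{lem:prior}(iv) with $w=z$, each of the $2p$ entries equal to $z$ contributes a factor of at least $cz^{1+a}$ to $\Pi(U)$. Each of the other $q_0+4$ nonzero entries contributes at least $cz^2$. So does $\delta^2$, and so do the zero entries taken together, by Lemma~\ref{lem:prior}(i). As $2pa\le1$,
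\begin{equation}\label{eq:massU}
\Pi(U)\ge cz^{2p+1+2(q_0+6)}=cz^{3p-1}.
\end{equation}

\smallskip\noindent\textbf{The prior mass near $\Omega_0$.}
Let $B=\{\|\Omega-\Omega_0\|_2\le\rho\}$. Since $d>q+q_0$, some unit vector is annihilated by both $\Lambda\T$ and $\Lambda_0\T$. Thus on $B$ we have $|\delta^2-\delta_0^2|\le\rho$ and $\|\Lambda\Lambda\T-\Lambda_0\Lambda_0\T\|_2\le2\rho$. Denote the first $2p+2$ rows of $\Lambda$ by $v_1,v_2,x_{11},x_{12},\dots,x_{p1},x_{p2}$. On $B$, for $i\le p$ and $\alpha,\beta\in\{1,2\}$,
\begin{equation}\label{eq:constraints}
|\langle v_\alpha,v_\beta\rangle-G_{\alpha\beta}|\le2\rho,\quad
|\langle x_{i\alpha},v_\beta\rangle-zG_{\alpha\beta}|\le2\rho,\quad
\|x_{i\alpha}-zv_\alpha\|_2\le2\sqrt\rho=\frac z{12q}.
\end{equation}
The last bound holds because the same combination of rows of $\Lambda_0$ vanishes, so that $\|x_{i\alpha}-zv_\alpha\|_2^2\le2\rho(1+z^2)$.

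Condition on $v_1,v_2$ satisfying the first bound. For large $n$ they have norms at most $1$, inner product at least $1/4$, and Gram matrix $\succeq I_2/4$. Choose $h$ with $v_1(h)v_2(h)\ge1/(4q)$. Both factors then have modulus at least $1/(4q)$, and
\[
\|v_1(h)v_2-v_2(h)v_1\|_2^2\ge\{v_1(h)^2+v_2(h)^2\}/4\ge1/(8q).
\]
So some $h'\ne h$ satisfies
\begin{equation}\label{eq:det}
|v_1(h)v_2(h')-v_2(h)v_1(h')|\ge1/(3q).
\end{equation}
One of $|v_1(h')|$ and $|v_2(h')|$ is therefore at least $1/(6q)$. By symmetry, suppose it is the first.

Consider the three entries $x_{i1}(h)$, $x_{i1}(h')$ and $x_{i2}(h)$, with the other entries of $x_{i1},x_{i2}$ held fixed. By \eqref{eq:det} and $|v_1(h)|\ge1/(4q)$, the second bound in \eqref{eq:constraints} confines them to a set of volume at most $C\rho^3$. By the third bound, each has modulus at least $z/(12q)$. Also $f(x)\le1/(2|x|)$, since $f$ is an even density that decreases in $|x|$. The constraints on the $i$th pair of rows thus have conditional probability at most $C(\rho/z)^3\le Cz^3$. The $p$ pairs are independent, so
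\begin{equation}\label{eq:massB}
\Pi(B)\le Cz^{3p}.
\end{equation}

\smallskip\noindent\textbf{The posterior mass.}
Let $X=\Pi(B\mid y)\in[0,1]$ and $\kappa=(\log n)/5$. By Lemma~\ref{lem:lecam}, \eqref{eq:massU} and \eqref{eq:massB},
\[
\E_QX\le Cz\le e^{-\kappa},\qquad \KL(P_0\,\|\,Q)\le Cnz^4=o(\log n).
\]
Jensen's inequality and $e^{\kappa X}\le1+e^\kappa X$ give
\[
\kappa\,\E_0X\le\KL(P_0\,\|\,Q)+\log\E_Qe^{\kappa X}\le o(\log n)+\log2 .
\]
Hence $\E_0X\to0$. Since $\epsilon_n\asymp n^{-1/2}$ here, the choice $\rho_n=(\log n)^{1/3}/\sqrt n$ and $M_n=\rho_n/\epsilon_n\to\infty$ makes the left side of \eqref{eq:cms} tend to $1$.

To let the dimensions diverge, keep this $\rho_n$ and consider, for each $j\ge2$, the example with $q_0=j$ and $d=\lceil e^{s^2}\rceil$. Choose $n_2<n_3<\cdots$ so that, for all $n\ge n_j$, the $j$th example satisfies $pz^2\le1$, $\rho_n/\epsilon_n\ge j$, $kL\le n/j$ and $\E_0X\le1/j$. Use the $j$th example for $n_j\le n<n_{j+1}$. The resulting sequence satisfies all the assumptions of CMS, with $M_n\to\infty$ and $\E_0X\to0$.
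\end{proof}

\end{document}
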